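# A short proof of ball convergence for Jarratt-type methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the ball convergence theorem of Argyros, George and Argyros for a Jarratt-type method near a simple zero of an operator between Banach spaces. Under their generalized Lipschitz conditions on the first derivative, we obtain their radius, error estimates and uniqueness set. The proof rests on one identity, which is linear in the current error and the error of a Newton step. Their separate bound on the norm of the derivative turns out to be unnecessary.

**Key words:** Jarratt-type method, Banach space, radius of convergence.

## 1. Introduction

Let $\mathcal B_1,\mathcal B_2$ be Banach spaces, let $\Omega\subset\mathcal B_1$ be convex, and let $F:\Omega\to\mathcal B_2$ have a continuous Fréchet derivative. To solve
$$F(x)=0,$$
Argyros, George and Argyros [3] study two relatives of Jarratt's method [7]. The first is
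$$
\begin{aligned}
y_n&=x_n-\tfrac12F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=y_n+(F'(x_n)-3F'(z_n))^{-1}(F(x_n)+2F(z_n)).
\end{aligned}\tag{1}
$$
The second (see also [4]) is
$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\\
z_n&=x_n-\tfrac12(3F'(y_n)-F'(x_n))^{-1}(3F'(y_n)+F'(x_n))F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-2(3F'(y_n)-F'(x_n))^{-1}F(z_n).
\end{aligned}\tag{2}
$$
Their main result, [3, Theorem 1], gives a computable convergence ball for (1) around a simple zero, under conditions on $F'$ alone. Earlier results of this kind appear in [1], [2].

The proof in [3], the only one known to us, treats each substep as a Newton step plus a correction. It bounds the corrections through a majorant $\varphi_1$ of the derivative, expands a difference of two inverse operators, and inverts a third operator to obtain uniqueness. It also has a gap: in [3, (17)], a factor $\frac12$ becomes $\frac13$ between consecutive lines. That argument therefore supports the theorem only when the function $p$ below is replaced by $\frac32p$, which weakens the conclusion.

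We prove the theorem with $p$ as stated. The points $y_n,z_n$ of (1) are convex combinations of $x_n$ and its Newton iterate, so their bounds are immediate. Substituting these combinations into the last step gives the linear identity (10), from which the remaining bound is read off. This removes the estimates involving $\varphi_1$, the difference of inverses and the third inversion.

The other tools are classical. The normalization is the usual use of affine invariance [5]. The estimate of the Newton step and the uniqueness argument come from the local theory of Newton's method [6], [8], [9], and versions of both occur in [3].

Section 2 proves the theorem and then, as a supplement, its companion for method (2). Section 3 gives an example.

## 2. Ball convergence

We first recall the scalar functions of [3]. Let $\varphi_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and suppose that $\varphi_0(t)=1$ has a least positive solution $\rho_0$. Let $\varphi,\varphi_1:[0,\rho_0)\to[0,\infty)$ be continuous and nondecreasing. With the abbreviations
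$$
\eta(t)=\frac{\int_0^1\varphi((1-\theta)t)\,d\theta}{1-\varphi_0(t)},\qquad M(t)=\int_0^1\varphi_1(\theta t)\,d\theta,
$$
put
$$
\psi_1(t)=\eta(t)+\frac{M(t)}{2(1-\varphi_0(t))},\qquad
\psi_2(t)=\eta(t)+\frac{M(t)}{3(1-\varphi_0(t))},
$$
$$
p(t)=\tfrac13\bigl(3\varphi_0(\psi_2(t)t)+\varphi_0(t)\bigr),
$$
$$
\psi_3(t)=\eta(t)+\frac{3\bigl(\varphi_0(t)+\varphi_0(\psi_2(t)t)\bigr)M(t)}{4(1-\varphi_0(t))(1-p(t))}+\frac{M(\psi_2(t)t)\,\psi_2(t)}{1-p(t)}.
$$
Suppose that the equations $\psi_1=1$, $\psi_2=1$ and $p=1$ have least solutions $r_1$, $r_2$ and $\rho_p$ in $(0,\rho_0)$, and that $\psi_3=1$ has a least solution $r_3$ in $(0,\rho_p)$. Set
$$r=\min\{r_1,r_2,r_3\}.$$
On $[0,r)$, the functions $\varphi_0,p,\psi_1,\psi_2,\psi_3$ are then nondecreasing and less than $1$.

Write $C(x,\gamma)$ for the open ball with center $x$ and radius $\gamma$, and $\overline C(x,\gamma)$ for its closure. Conditions (A) of [3] are as follows.

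**(a1)** $F$ is continuously Fréchet differentiable, $x_*\in\Omega$, $F(x_*)=0$, and $F'(x_*)$ has a bounded inverse.

**(a2)** For all $x\in\Omega$,
$$\|F'(x_*)^{-1}(F'(x)-F'(x_*))\|\le\varphi_0(\|x-x_*\|).$$

**(a3)** For all $x,y\in\Omega\cap C(x_*,\rho_0)$,
$$\|F'(x_*)^{-1}(F'(y)-F'(x))\|\le\varphi(\|y-x\|),\qquad \|F'(x_*)^{-1}F'(x)\|\le\varphi_1(\|x-x_*\|).$$

**(a4)** $\overline C(x_*,\gamma)\subset\Omega$, where $\gamma$ is specified in each theorem.

**(a5)** $\int_0^1\varphi_0(\theta b)\,d\theta<1$ for some $b\ge\gamma$. We put $\Omega_1=\Omega\cap\overline C(x_*,b)$.

**Theorem 1.** *Let (A) hold with $\gamma=r$, and let $x_0\in C(x_*,r)\setminus\{x_*\}$. Then method (1) is well defined, its iterates stay in $C(x_*,r)$, and $x_n\to x_*$. With $t_n=\|x_n-x_*\|$, for all $n\ge0$,*
$$\|y_n-x_*\|\le\psi_1(t_n)t_n\le t_n<r,\tag{3}$$
$$\|z_n-x_*\|\le\psi_2(t_n)t_n\le t_n,\tag{4}$$
$$\|x_{n+1}-x_*\|\le\psi_3(t_n)t_n\le t_n.\tag{5}$$
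*Furthermore, $F$ has no zero in $\Omega_1$ other than $x_*$.*

**Proof.** Replacing $F$ by $F'(x_*)^{-1}F(x_*+\cdot)$ only translates the iterates, so we may assume $x_*=0$ and $F'(0)=I$. We use the Banach lemma: if $\|T-I\|\le\delta<1$, then $T$ is invertible and $\|T^{-1}\|\le1/(1-\delta)$.

The method fixes $0$, so consider one step $x\mapsto y,z,x^+$ with $0<t=\|x\|<r$. Evaluate $\eta,p,\psi_k$ at $t$, and put
$$a=\varphi_0(t),\qquad c=\varphi_0(\psi_2t),\qquad L=\tfrac1{12}(4+13a+9c).$$
Condition (a3) at $0$ gives $\varphi_1\ge1$, hence $M\ge1$. Since $1/(1-a)\ge1+a\ge1$, the definitions yield
$$\psi_1\ge\eta+\tfrac12,\qquad\psi_2\ge\eta+\tfrac13(1+a),\qquad(1-p)\psi_3\ge(1-p)\eta+\eta+L.\tag{6}$$
As $\psi_1,\psi_3<1$, it follows that $\eta<\frac12$ and $L+\eta<1-p$.

For $u,v\in\Omega$, let $[u,v]=\int_0^1F'((1-\theta)u+\theta v)\,d\theta$. Then $[u,v]=[v,u]$ and $F(v)=[0,v]v$. By (a3),
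$$\|[u,v]-F'(v)\|\le(1-a)\eta\qquad\text{for }u,v\in C(0,r),\ \|u-v\|\le t.\tag{7}$$

*The first two substeps.* Let $A=F'(x)$. By (a2), $\|A-I\|\le a<1$. So the Newton iterate
$$w=x-A^{-1}F(x)=A^{-1}(A-[0,x])x\tag{8}$$
exists, and $\|w\|\le\eta t$ by (7). Now
$$y=\tfrac12(x+w),\qquad z=\tfrac13(x+2w),\tag{9}$$
so (3) and (4) follow from (6).

*The last substep.* Let $B=F'(z)$ and $G=[0,z]$. By (a2), $\|B-I\|\le c\le p$ and $\|G-I\|\le a$. Since $\|x-z\|=\frac23\|x-w\|\le t$, inequality (7) puts both $A$ and $B$ within $\eta$ of $[x,z]$. Hence
$$D=B+\tfrac12(B-A)\quad\text{satisfies}\quad\|D-I\|\le p+\eta<1.$$
Thus $A-3B=-2D$ is invertible and $x^+$ exists. Substituting (9), $F(x)=A(x-w)$ and $F(z)=Gz$ into $2Dx^+=(3B-A)y-F(x)-2F(z)$ gives
$$12Dx^+=(9B-9A-4G)\,x+(9B+3A-8G)\,w.\tag{10}$$
The two coefficients are within $13a+9c$ of $-4I$ and $4I$, respectively, so each has norm at most $12L$. Using $L<1-p$, then (6), then $\psi_3<1$, we get
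$$(1-p-\eta)\|x^+\|\le(L+L\eta)\,t\le\bigl((1-p)\psi_3-\eta\bigr)t\le(1-p-\eta)\psi_3t.$$
This is (5).

*Convergence and uniqueness.* By induction, all iterates exist, lie in $C(0,r)$ and satisfy (3)–(5), and $t_n\le\psi_3(t_0)^nt_0\to0$. If $0\ne v\in\Omega_1$, then (a2) and (a5) give
$$\|F(v)-v\|\le\|v\|\int_0^1\varphi_0(\theta b)\,d\theta<\|v\|,$$
so $F(v)\ne0$. ∎

**Remark.**

1. The second inequality of (a3) served only to show that $\varphi_1\ge1$. Theorem 1 therefore remains true if that inequality is deleted and the scalar functions and $r$ are defined with $\varphi_1\equiv1$. The remark following Theorem 1 in [3] removes the inequality at the cost of the larger function $\varphi_1=1+\varphi_0$.

2. The formula for $p$ entered only through monotonicity and the inequality $c\le p$. So the same proof also covers the version with $\frac32p$ in place of $p$.

3. We have taken (1) exactly as it appears in [3]. For $F(x)=x$ it gives $x_{n+1}=-x_n/3$, so its convergence is in general only linear.

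We now turn to the companion result for method (2), [3, Theorem 2]. Put
$$q(t)=\tfrac32p(t),\qquad\bar\psi_2(t)=\eta(t)+\frac{3\bigl(\varphi_0(t)+\varphi_0(\psi_2(t)t)\bigr)}{4(1-\varphi_0(t))(1-q(t))},$$
and, with $s=\bar\psi_2(t)t$,
$$\bar\psi_3(t)=\left[\eta(s)+\frac{(q(t)+\varphi_0(s))M(s)}{(1-\varphi_0(s))(1-q(t))}\right]\bar\psi_2(t).$$
Suppose that $\bar\psi_2=1$ and $\bar\psi_3=1$ have least positive solutions $\bar r_2$ and $\bar r_3$ in the intervals where all factors in their denominators are positive. Set $\bar r=\min\{r_2,\bar r_2,\bar r_3\}$.

**Theorem 2.** *Let (A) hold with $\gamma=\bar r$, and let $x_0\in C(x_*,\bar r)\setminus\{x_*\}$. Then method (2) satisfies the conclusions of Theorem 1, with $\psi_2,\bar\psi_2,\bar\psi_3,\bar r$ in place of $\psi_1,\psi_2,\psi_3,r$.*

**Proof.** Keep the normalization and the notation $t,a,c,A,w$, now with $0<t<\bar r$. As before, $\|w\|\le\eta t$, and $y=\frac13(x+2w)$ satisfies $\|y\|\le\psi_2t$. Put
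$$B=F'(y),\qquad D=\tfrac12(3B-A),\qquad k=\tfrac34(a+c),\qquad\sigma=\frac a{1-a}.$$
Then $\|D-I\|\le q<1$, so the step is defined. Also
$$(1-q)\bar\psi_2=(1-q)\eta+k(1+\sigma).$$
The second substep reads
$$D(z-w)=\tfrac34(B-A)(x-w).$$
If $\eta\le\sigma$, this gives $\|z\|\le\bar\psi_2t$ at once.

If $\eta>\sigma$, use (8) to rewrite the same identity as
$$Dz=\bigl(\tfrac14(3B+A)-[0,x]\bigr)x+\tfrac34(B-A)w.$$
By (a2), the coefficient of $x$ has norm at most $\frac14(3c+a)+a=k+\frac a2$. From $\bar\psi_2<1$ we get $k<1-q$. Since $c\le a$, it follows that $3c\le k+q<1$, and so $1-q\ge\frac12(1-a)$. Hence $\frac a2\le(1-q)\sigma$, and
$$(1-q)\frac{\|z\|}t\le k+\frac a2+k\eta=k(1+\sigma)+\frac a2+k(\eta-\sigma)\le(1-q)\bar\psi_2.$$

Thus $\|z\|\le s$ in both cases. The last substep is $Dx^+=(D-[0,z])z$, whence
$$\|x^+\|\le\frac{q+\varphi_0(s)}{1-q}\,s\le\bar\psi_3t.$$
Convergence and uniqueness follow as in Theorem 1. ∎

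## 3. Numerical example

We apply Remark 1 to the example of [3]. Let $\Omega$ be the closed unit ball of $\mathbb R^3$ with the maximum norm, and let
$$F(\xi_1,\xi_2,\xi_3)=\Bigl(e^{\xi_1}-1,\ \tfrac{e-1}2\xi_2^2+\xi_2,\ \xi_3\Bigr)^T,\qquad x_*=0.$$
As in [3], we may take $\varphi_0(t)=(e-1)t$ and $\varphi(t)=e^{1/(e-1)}t$. With $\varphi_1\equiv1$, the values at $t=0.1$ are
$$\psi_1\approx0.712,\qquad\psi_2\approx0.511,\qquad p\approx0.145,\qquad\psi_3\approx0.980.$$
The first three functions tend to infinity as $t\uparrow\rho_0$, and $\psi_3$ does so as $t\uparrow\rho_p$. Hence the required roots exist and $0.1<r<\rho_0<1$. Condition (a4) follows, and (a5) holds with $b=1$. So method (1) converges whenever $\|x_0\|\le0.1$. The radius reported in [3] is $0.0402645$.
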